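# Tight Trade-offs between Policy Mixing and Dual Variables in CMDPs with Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods for constrained Markov decision processes (CMDPs) with adversarial losses often control their dual variable by mixing the policy with the uniform one. Mixing is costly in linear CMDPs, and Yu, Bae, and Lee (2026) ration it to obtain $\widetilde O(K^{3/4})$ regret and violation over $K$ episodes. A later algorithm reaches $\widetilde O(\sqrt K)$ without mixing, but allows a polynomially large dual variable. We determine how much mixing is needed, for a class of learners in which the dual update is arbitrary. Let $\gamma$ be the Slater constant, and suppose that the learner mixes $n$ times and keeps its dual variable below $y/\gamma$. Up to $\widetilde O(\sqrt K)$ terms, the best achievable guarantee is of order $K/((n+1)y^2)$ if the mixing times are fixed in advance. It is $K/\Theta(y)^{n+2}$ if they are chosen adaptively. Thus the $\sqrt K$ rate without mixing requires a dual variable of order $K^{1/4}$. With a bounded dual variable, it requires $\widetilde\Theta(\sqrt K)$ scheduled mixing steps, but only $\Theta(\log K)$ adaptive ones. For unknown linear CMDPs, our matching algorithm attains $\widetilde O(\sqrt K)$ regret and violation with a dual bound independent of $K$.

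## 1 Introduction

Safe reinforcement learning is commonly modeled as a CMDP, in which an agent minimizes a loss while keeping a cost within a budget. Primal-dual algorithms attach a price, the dual variable, to the cost and optimize the policy against the priced loss. The size of this price matters because it sets the scale of every policy update.

With fixed losses, the dual variable can be clipped at a constant (Ghosh et al., 2022). With adversarial losses, the standard analyses also mix the policy with the uniform distribution (Wei et al., 2020; Qiu et al., 2020). Yu, Bae, and Lee (2026) observed that in linear CMDPs each mixing step enlarges the class of value functions that must be covered. By mixing once every $K^{3/4}$ episodes, they obtained $\widetilde O(K^{3/4})$ regret and violation with a dual variable polylogarithmic in $K$. They argued informally that clipping fails in this setting and that too little mixing leaves the dual variable unbounded. They also proposed controlling it without mixing as a route to optimal rates.

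Yu, Wei, and Lee (2026) then achieved $\widetilde O(\sqrt K)$ with neither mixing nor the Slater condition, using a dual variable that is clipped only at $K^8$. These results do not say whether a better dual update could avoid both frequent mixing and large prices. This leads to our question.

> *What is the best regret and violation that any dual update can achieve, given a bound on the dual variable and a budget of mixing steps?*

**Main Contributions.** The table gives the answer for horizon one, constant $\gamma$, and dual bound $y/\gamma$ with $y\ge16$. Guarantees are required at every episode, and additive $\widetilde O(\sqrt K)$ terms are omitted.

| Mixing steps | Optimal maximum of regret and violation | Requirement for $\widetilde O(\sqrt K)$ |
|---|---|---|
| none | $\Theta(K/y^2)$ | $y=\widetilde\Theta(K^{1/4})$ |
| $n$, scheduled | $\Theta(K/((n+1)y^2))$ | $n=\widetilde\Theta(\sqrt K)$ for constant $y$ |
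| $n$, adaptive | $K/\Theta(y)^{n+2}$ | $n=\Theta(\log K)$ for constant $y$ |

- We prove the lower bounds on a five-action CMDP with known costs (Theorem 1). They cover every dual update and every policy update that ranks actions by accumulated Lagrangian loss. In this class, constant clipping without mixing gives linear regret or violation. Mixing period $K^{3/4}$ with a polylogarithmic dual variable gives $\widetilde\Omega(K^{3/4})$, whatever the step sizes.
- We give a matching algorithm, which works for every horizon (Theorem 2).
- For unknown linear CMDPs of horizon $H$, the algorithm attains $\widetilde O(\sqrt K)$ regret and violation with dual variable at most $16H/\gamma$ (Corollary 3). This combines the rate of Yu, Wei, and Lee with a smaller dual bound than that of Yu, Bae, and Lee. Unlike those algorithms, it takes $\gamma$ as input.

Appendix A discusses further related work.

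## 2 Problem Setting

**Finite-Horizon Adversarial CMDP.** There are finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$, transition kernels $\mathbb P_h$, an initial state $s_1$, and a budget $b\in[0,H]$. We take $K,|\mathcal A|\ge2$. In episode $k$, the agent follows a policy $\pi^k$ and then observes the adversarial losses $f_h^k:\mathcal S\times\mathcal A\to[0,1]$. Along its trajectory, it also observes stochastic costs in $[0,1]$ with fixed means $g_h(s,a)$.

Let $V_\ell^\pi$ be the expected total of $\ell$ under $\pi$ from $s_1$. Define

$$\mathrm{Regret}(t)=\max_{\pi:V_g^\pi\le b}\sum_{k\le t}\big(V_{f^k}^{\pi^k}-V_{f^k}^{\pi}\big),\qquad \mathrm{Violation}(t)=\Big[\sum_{k\le t}\big(V_g^{\pi^k}-b\big)\Big]_+ .$$

**Linear CMDP.** For known features with $\|\phi(s,a)\|_2\le1$ in $\mathbb R^d$, we have $f_h^k=\phi^\top\theta_{f,h}^k$, $g_h=\phi^\top\theta_{g,h}$, and $\mathbb P_h(s'\mid\cdot)=\phi^\top\psi_h(s')$. The vectors $\theta_{f,h}^k$, $\theta_{g,h}$, and $\sum_{s'}|\psi_h(s')|$ have norm at most $\sqrt d$.

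**Assumption 1 (Slater Condition).** Some policy $\bar\pi$ has $V_g^{\bar\pi}\le b-\gamma$, where $\gamma>0$.

We write $R(t)=\max\{\mathrm{Regret}(t),\mathrm{Violation}(t)/\gamma\}$.

**Score-Based Learners.** Our lower bounds use $H=1$ and a single state, where the exact $Q$-functions are $f^k$ and $g$.

**Definition 1.** A *score-based learner* keeps scores $L\in\mathbb R^{\mathcal A}$, initially zero. In episode $k$, it plays any distribution satisfying

$$L(a)<L(a')\ \Longrightarrow\ \pi^k(a)\ge\pi^k(a'). \tag{1}$$

It then chooses any $Y_k\ge0$ and adds $f^k+Y_kg$ to $L$. At any moment of a *mixing episode*, it may also replace $L$ by $\chi\circ L$, where $\chi:\mathbb R\to\mathbb R$ is nondecreasing, concave, and $1$-Lipschitz. All choices may be randomized and may depend on $g$, $b$, $K$, and the losses seen so far.

Condition (1) holds for a softmax of $-L$ with any adaptive temperature. It also holds for follow-the-regularized-leader with any symmetric regularizer, since otherwise swapping two probabilities would lower the objective. Mixing $\pi=e^{-\alpha L}/Z$ with the uniform policy $\pi_{\rm unif}$ at weight $\theta\in[0,1]$ corresponds to

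$$\chi(z)=-\alpha^{-1}\log\big((1-\theta)e^{-\alpha z}/Z+\theta/|\mathcal A|\big),$$

and $\theta=1$ is a restart. Hence the policy and dual updates of Yu, Bae, and Lee and of Yu, Wei, and Lee are score-based when they are given exact $Q$-functions.

## 3 Challenges and Novel Techniques

This section is informal. Write $\bar Y=y/\gamma$ for the dual bound, and take $H=1$.

**Novelty 1: A Trap for Every Dual Update.** Suppose that the Slater action has a high loss for $T$ episodes. The learner can keep its score competitive by charging a steady price. But then an action with slack $\gamma/y^2$ gains a lead of $T/y^2$ over an exactly feasible action, and a short burst of losses turns this lead into regret.

The learner can instead let the Slater action fall behind. The adversary then rewards an action that exceeds the budget by only about $\gamma/y$, which is too little for a bounded price to offset. The Slater action needs $T/y$ episodes to catch up, so the violation is $\gamma T/y^2$.

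**Novelty 2: Comparing the Learner with Its Own Past.** Comparison with $\bar\pi$ bounds the violation only by $K/\bar Y$. It also shows that the dual variable reaches its cap in just $K/y$ episodes. We make a second comparison, with a policy that the learner itself played while below the cap. This policy is nearly feasible and has zero initial Kullback–Leibler (KL) divergence. It limits the average violation afterwards to about $1/\bar Y$, which gains the second factor of $y$.

**Novelty 3: Reinvesting Negative Regret.** A unit of violation incurred at the cap earns $\bar Y$ units of negative regret. Just after a restart, a unit of slack costs only $O(1/\gamma)$ regret. The learner can therefore restart and buy a reserve about $y$ times as large as the violation it has just incurred. Reserves grow geometrically, so few restarts are needed.

## 4 Hard Instance and Algorithm

**Hard Instance.** Fix $\gamma\le1/3$ and $\bar Y\ge1/\gamma$. Set $y=\gamma\bar Y$ and $N=\lceil8y\rceil$, so that $8\le N\le9y$. There is one state, $H=1$, $b=\gamma$, and $g=\gamma(1+c)$, where $c$ is as follows.

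| Action | $\mathsf s$ | $\mathsf m$ | $\mathsf o$ | $\mathsf p$ | $\mathsf u$ |
|---|---|---|---|---|---|
| $c$ | $-1$ | $-1/N^2$ | $0$ | $1/N$ | $2$ |

With one-hot features, this is a linear CMDP with $d=5$ and Slater action $\mathsf s$. We use three $[0,1]$-valued losses:

$$f^{\rm wait}=\tfrac12-\tfrac14c+\tfrac14\mathbf 1_{\mathsf s},\qquad f^{\rm probe}=1-\mathbf 1_{\mathsf o},\qquad f^{\rm lure}=1-\mathbf 1_{\mathsf p}.$$

For a positive integer $r$, a *trap of size $r$* consists of $6r$ probe episodes, $400rN^2$ wait episodes, $6r$ more probe episodes, and $80rN$ lure episodes, in this order. It has at most $411rN^2$ episodes, of which at most $82rN$ are not wait episodes.

**Algorithm.** Our upper bound uses estimates of the $Q$-functions only through the following properties. Here $\widehat V_\ell^k=\langle\widehat Q_{\ell,1}^k(s_1,\cdot),\pi_1^k(\cdot|s_1)\rangle$, and $\ell=f$ stands for $f^k$.

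**Definition 2.** An *optimistic evaluation* with at most $E$ epochs and error $\mathcal E$ splits the episodes into at most $E$ intervals, called epochs, and supplies estimates such that, for $\ell\in\{f,g\}$:

- **(E1)** $|\widehat Q_{\ell,h}^k|\le H$.
- **(E2)** For each epoch and each policy $\pi$, there are sub-probability measures $\mu_h^\pi$ on $\mathcal S$, independent of $k$ and $\ell$, such that throughout the epoch
$$\widehat V_\ell^k-V_\ell^\pi\le\sum_{h,s}\mu_h^\pi(s)\big\langle\widehat Q_{\ell,h}^k(s,\cdot),\pi_h^k(\cdot|s)-\pi_h(\cdot|s)\big\rangle .$$
- **(E3)** $\sum_{k\le K}(V_\ell^{\pi^k}-\widehat V_\ell^k)\le\mathcal E$.

By the performance difference lemma, exact $Q$-functions give $E=1$ and $\mathcal E=0$. Taking $\pi=\pi^k$ in (E2) shows that every term in (E3) is nonnegative.

> **Algorithm 1: Policy Optimization with a Capped Dual Variable**
>
> **Input:** $\bar Y\ge8H/\gamma$, and the option Periodic$(M)$ or Adaptive$(n)$.
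>
> **Constants:** $\iota=\log(K|\mathcal A|)$, $\alpha=H^{-1}\sqrt{\iota/K}$, $\kappa=\alpha H^3$, $q=\lfloor\gamma\bar Y/(8H)\rfloor$. For Adaptive, $m_j=q^j\lceil3K/q^{n+2}\rceil$.
>
> For $k=1,\dots,K$:
>
> 1. If $k$ opens an epoch, set $\pi^k\leftarrow\pi_{\rm unif}$, $X_{-1}\leftarrow0$, and start run $j=0$.
> 2. Periodic: set $\varepsilon_k\leftarrow X_{j-1}/M$. Adaptive: set $\varepsilon_k\leftarrow\gamma/2$ in the first $m_j$ episodes of run $j$, and $\varepsilon_k\leftarrow0$ afterwards.
> 3. Execute $\pi^k$ and obtain $\widehat Q_{f,h}^k,\widehat Q_{g,h}^k$.
> 4. Set $v_k\leftarrow\widehat V_g^k-b+\varepsilon_k$, $\ Y_k\leftarrow\min\{\bar Y,[v_k]_+/\kappa\}$, and $x_k\leftarrow[v_k-\kappa\bar Y]_+$. Let $X_j$ be the sum of the $x$'s in run $j$ so far.
> 5. Set $\pi_h^{k+1}(\cdot|s)\propto\pi_h^k(\cdot|s)\exp\big(-\alpha(\widehat Q_{f,h}^k+Y_k\widehat Q_{g,h}^k)(s,\cdot)\big)$.
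> 6. Periodic: if run $j$ has $M$ episodes, set $\pi^{k+1}\leftarrow(1-1/K)\pi^{k+1}+\pi_{\rm unif}/K$ and start run $j+1$. Adaptive: if $j<n$ and $X_j\ge\gamma m_j/2$, set $\pi^{k+1}\leftarrow\pi_{\rm unif}$ and start run $j+1$.

A *run* is a stretch of episodes between mixing steps. Line 2 tightens the budget by a margin $\varepsilon_k$. Line 4 sets the dual variable and records the *excess* $x_k$, the part of the violation to which the capped price cannot respond. The periodic option repays this excess during the next run. The adaptive option pays for it in advance and restarts when its reserve is exhausted.

### 4.1 Comparison of Dual Updates

Without the cap and the margin, line 4 is the closed-form multiplier of Yuan and Lamperski (2018), which maximizes the regularized Lagrangian of Mahdavi et al. (2012). Up to constants and a small offset, it is also the fixed point of the regularized dual update of Yu, Bae, and Lee. Our additions are the sharp bound on the excess under a cap and the rules that turn this excess into margins and restart times.

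### 4.2 Main Results

**Theorem 1.** On the hard instance, consider any score-based learner with $Y_k\le\bar Y=y/\gamma$ for all $k$.

**(a)** If it mixes only within a set of $n$ episodes fixed in advance, then some fixed loss sequence surely gives
$$\max_{t\le K}R(t)\ge\Big\lfloor\frac{K}{(n+1)(200y)^2}\Big\rfloor .$$

**(b)** If it has at most $n$ mixing episodes, chosen in any way, then some fixed loss sequence surely gives
$$\max_{t\le K}R(t)\ge\Big\lfloor\frac{K}{(900y)^{n+2}}\Big\rfloor .$$

**(c)** If it does not mix in the last $M-1$ episodes, where $M\le K$, then some fixed loss sequence gives $R(K)\ge\lfloor M/(200y)^2\rfloor$ with probability at least $1/3$.

Part (c) shows that the bound applies to the final regret and violation when there is no mixing, or when mixing occurs at the start of each of $K/M$ equal periods.

**Theorem 2.** Let Assumption 1 hold, let $K\ge H^2\iota$, and put $\Gamma=H^2\sqrt{K\iota}$. With an optimistic evaluation, Algorithm 1 satisfies the following for all $t\le K$.

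**(a)** Under Periodic$(M)$ with $\Gamma/H\le M\le K$,
$$\mathrm{Regret}(t)=O(E\Gamma+\mathcal E),\qquad\mathrm{Violation}(t)=O\Big(\frac{E\gamma M}{q^2}+\frac{EH\Gamma}{\gamma}+\mathcal E\Big).$$

**(b)** Under Adaptive$(n)$,
$$\mathrm{Regret}(t)=O\Big(\frac{EHK}{q^{n+2}}+E(n+1)\Gamma+\mathcal E\Big),\qquad\mathrm{Violation}(t)=O\Big(\frac{E(n+1)H\Gamma}{\gamma}+\mathcal E\Big).$$

For $H=1$ and exact evaluation, Algorithm 1 is score-based and $q=\lfloor y/8\rfloor$. The table in Section 1 follows by taking $M=\lceil\max\{K/(n+1),\Gamma\}\rceil$ in (a), and by using at most $\lceil\log_2K\rceil$ of the allowed restarts in (b).

**Corollary 3.** Consider an unknown linear CMDP satisfying Assumption 1, with $K\ge H^2\iota$. Run Algorithm 1 with the estimates of Appendix D and either

- Adaptive$(\lceil\log_2K\rceil)$ with $\bar Y=16H/\gamma$, or
- Periodic$(K)$ with $\bar Y=\max\{8H/\gamma,K^{1/4}\}$.

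With probability at least $1-\delta$, for all $t\le K$,

$$\mathrm{Regret}(t)=\widetilde O\big((d^{3/2}H^2+dH^3)\sqrt K+d^3H^4\big),$$
$$\mathrm{Violation}(t)=\widetilde O\big((d^{3/2}H^2+dH^4/\gamma)\sqrt K+d^3H^4\big).$$

## 5 Analysis

We state the main lemmas here and prove them in the appendix.

**Lower Bound.** On the hard instance, define

$$G(t)=\sum_{k\le t}\big(\langle\pi^k,f^k\rangle-f^k(\mathsf o)\big),\qquad C(t)=\sum_{k\le t}\langle\pi^k,c\rangle,\qquad J=G+C/4 .$$

Since $\mathsf o$ is feasible, $G\le R$, $C\le R$, and $J\le5R/4$.

**Lemma 1.** Suppose that a trap of size $r$ is preceded only by wait, probe, and lure episodes, at most $r$ of which are not wait episodes. Suppose that the learner has $Y_k\le\bar Y$ and does not mix during the trap. Let $t_0,t_1,t_2$ be the last episodes of the first probe, the second probe, and the trap. Then

$$J(t_0)\ge\tfrac54r,\quad\text{or}\quad J(t_1)\ge\tfrac54r,\quad\text{or}\quad G(t_1)\ge r,\quad\text{or}\quad C(t_2)\ge r .$$

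**Excess Bound.** Fix an epoch. Let

$$D(\pi,\pi')=\alpha^{-1}\sum_{h,s}\mu_h^\pi(s)\,\mathrm{KL}\big(\pi_h(\cdot|s)\,\|\,\pi_h'(\cdot|s)\big).$$

Let $\pi^{k+}$ be the policy produced by line 5, and let $e_k=V_g^{\pi^k}-\widehat V_g^k\ge0$.

**Lemma 2.** For every policy $\pi$,

$$\widehat V_f^k-V_{f^k}^\pi+\bar Yx_k\le Y_k(V_g^\pi-b+\varepsilon_k)+D(\pi,\pi^k)-D(\pi,\pi^{k+})+\kappa. \tag{2}$$

Applying (2) to the Slater policy and to the learner's own policies gives the next lemma.

**Lemma 3.** Consider the first $t$ episodes of a run whose margins are nonincreasing and lie in $[0,\gamma/2]$. With sums taken over these episodes,

$$\frac\gamma2\sum Y_k+\bar Y\sum x_k\le\Gamma+3Ht. \tag{3}$$

If moreover $\max\{t,\Gamma/H\}\le M\le K$, then

$$\sum x_k\le\frac{3\gamma M}{2q^2}+\frac{33H\Gamma}{\gamma}+2\sum e_k. \tag{4}$$

**Good Event.** Under both options in Corollary 3, every run starts from the uniform policy. All policies are then ordinary softmax policies, and the standard covering argument applies.

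**Lemma 4.** In the setting of Corollary 3, with probability at least $1-\delta$, the estimates form an optimistic evaluation with $E=\widetilde O(dH)$ and $\mathcal E=\widetilde O(d^{3/2}H^2\sqrt K+d^3H^4)$.

## 6 Conclusion

We determined the trade-off between mixing, the size of the dual variable, and the guarantees of score-based primal-dual learners. Periodic mixing is optimal among schedules fixed in advance, while adaptive timing needs exponentially fewer steps.

The lower bounds concern Definition 1 and are not information-theoretic. For example, they do not cover projection onto an estimated feasible set. In the adaptive case, the two bounds have the same power of $y$ but differ by a factor $2^{O(n)}$. Two questions remain: (i) what is the trade-off when violations cannot cancel across episodes, and (ii) can adaptive restarts be tuned without knowing $\gamma$?

## A Related Work

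**Failures of Primal-Dual Learning.** The closest negative result is due to Castiglioni, Celli, and Kroer (2023). They exhibit primal and dual sequences that both have no regret and yet violate a constraint linearly. They, and Bernasconi et al. (2024), repair this by requiring low regret on every interval. That example fixes one dual sequence, whereas Theorem 1 holds for every dual update and quantifies the roles of the cap and of mixing. Balasundaram et al. (2026) prove a violation lower bound for a specific projection algorithm. Exploiting a learner through its cumulative scores is an idea familiar from the mean-based learners of Braverman et al. (2018).

**Mixing, Margins, and Restarts.** Mixing is the fixed-share step of Herbster and Warmuth (1998). Tightening the budget is a standard device (Mahdavi et al., 2012). Castiglioni et al. (2022) restart once, into a final recovery phase that ignores the losses and repays earlier violations. Algorithm 1 keeps the losses at a bounded price throughout and controls the violation at every episode.

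## B Detailed Proofs for the Lower Bound

**Proof of Lemma 1.** Suppose that all four inequalities fail. Let $L_k$ be the scores at the start of episode $k$, and let $k_0,k_1$ be the first episodes of the two probes. Put $y_k=\gamma Y_k\in[0,N/8]$, so that $Y_kg=y_k(1+c)$.

*Step 1: The scores follow a concave profile.* We claim that for each $k\le k_1$ there is a concave function $\varphi_k:\mathbb R\to\mathbb R$ with

$$L_k(\mathsf m)=\varphi_k(-N^{-2}),\quad L_k(\mathsf u)=\varphi_k(2),\quad L_k(\mathsf p)\le\varphi_k(N^{-1}),\quad 0\le\varphi_k(0)-L_k(\mathsf o)\le\Delta_k, \tag{5}$$

where $\Delta_k\le7r$ counts the probe episodes before $k$.

Start from $\varphi_1=0$. Each increment $f^k+Y_kg$ is an affine function of $c$ plus one of $\frac14\mathbf 1_{\mathsf s}$, $-\mathbf 1_{\mathsf o}$, $-\mathbf 1_{\mathsf p}$. Adding the affine part to $\varphi$ preserves (5). At a mixing step, replace $\varphi$ by $\chi\circ\varphi$. This function is concave, and (5) is preserved because $\chi$ is nondecreasing and $1$-Lipschitz.

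*Step 2: The probes constrain the profile.* The increment of $J$ is

- $\pi^k(\mathsf s)/4\ge0$ in a wait episode,
- at least $\frac34(1-\pi^k(\mathsf o))$ in a probe episode,
- at least $-1$ in a lure episode.

Hence $J\ge-r$ from the start of the trap through $t_1$. In particular,

$$C(t_1)=4\big(J(t_1)-G(t_1)\big)>-8r. \tag{6}$$

Let $a\in\{\mathsf s,\mathsf m,\mathsf p\}$ and $i\in\{0,1\}$. A probe episode raises $L(a)-L(\mathsf o)$ by $1+y_kc(a)\le2$. If this difference were below $-12r$ at $k_i$, it would be negative throughout the probe. Then (1) would give $\pi^k(\mathsf o)\le1/2$ there, and so $J(t_i)\ge-r+6r\cdot\frac38=\frac54r$, a contradiction. Together with (5), this shows

$$L_{k_i}(a)\ge\varphi_{k_i}(0)-19r\qquad\text{for }a\in\{\mathsf s,\mathsf m,\mathsf o,\mathsf p\}. \tag{7}$$

Let $\lambda_i=N^2(\varphi_{k_i}(0)-\varphi_{k_i}(-N^{-2}))$. By concavity,

$$\varphi_{k_i}(z)-\varphi_{k_i}(0)\le\lambda_iz\qquad\text{for }z\ge0. \tag{8}$$

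Applying (7) to $\mathsf m$ gives $\lambda_i\le19rN^2$. Applying it to $\mathsf p$, with (5) and (8), gives $\lambda_i\ge-19rN$. Thus $\lambda_1-\lambda_0\le22rN^2$.

*Step 3: The Slater action falls behind.* There is no mixing in the trap, so $\varphi_{k_1}-\varphi_{k_0}$ is affine with slope $\lambda_1-\lambda_0$. Between $k_0$ and $k_1$, the quantity $L(\mathsf s)-\varphi(0)$ therefore grows by $100rN^2-(\lambda_1-\lambda_0)$. By (7), it is at least $77rN^2$ at $k_1$. By (5) and (8), $L_{k_1}(\mathsf u)-\varphi_{k_1}(0)\le38rN^2$. Hence

$$L_{k_1}(\mathsf s)-L_{k_1}(\mathsf u)\ge39rN^2 .$$

At most $81rN$ episodes remain in the trap, and each lowers this difference by $3y_k\le3N/8$. It therefore stays positive, and $\pi^k(\mathsf u)\ge\pi^k(\mathsf s)$ throughout the lure.

*Step 4: The lure forces a violation.* Let $a\in\{\mathsf m,\mathsf o\}$. By (5), (7), and (8), we have $L_{k_1}(\mathsf p)-L_{k_1}(a)\le19rN+19r$. The second probe adds at most $12r$, leaving at most $23rN$. Each lure episode lowers the difference by at least $1-y_k(N^{-1}+N^{-2})\ge3/4$, so it is negative after $32rN$ of them. In the last $48rN$ episodes, we thus have $\pi^k(\mathsf p)\ge\max\{\pi^k(\mathsf m),\pi^k(\mathsf o)\}$.

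By Step 3, the actions $\mathsf s,\mathsf u$ contribute at least half of their total probability to $\langle\pi^k,c\rangle$. Hence $\langle\pi^k,c\rangle\ge-N^{-2}$ throughout the lure. In the last $48rN$ episodes, the other three actions contribute at least $(N^{-1}-N^{-2})/3\ge7/(24N)$ times their total probability, so $\langle\pi^k,c\rangle\ge7/(24N)$. Using (6),

$$C(t_2)>-8r-\frac{32r}{N}+14r\ge2r,$$

which is a contradiction. ∎

**Proof of Theorem 1.** In each part, let $r$ be the claimed bound and assume $r\ge1$. All episodes outside traps are wait episodes unless stated otherwise.

(a) Put $M=K/(n+1)$. Some $\lceil M\rceil-1$ consecutive episodes avoid the fixed set. A trap of size $r$ has length at most $411\cdot81\,ry^2\le0.84M\le M-1$. Place it there and apply Lemma 1.

(b) Concatenate traps of sizes $r_i=(100N)^ir$ for $i=0,\dots,n$. Their total length is at most

$$412N^2(100N)^nr\le(900y)^{n+2}r\le K .$$

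Trap $i$ is preceded by at most $82N\sum_{j<i}r_j\le r_i$ episodes that are not wait episodes. In every realization, one of the $n+1$ traps contains no mixing episode. Lemma 1 applies to that trap.

(c) Place a trap of size $r$ so that $t_2=K$. As in (a), it lies within the last $M-1$ episodes. For $i=0,1$, form another sequence that agrees with this one through $t_i$ and has only probe episodes afterwards.

Run the learner on all three sequences with the same random seed. Its behavior agrees on common prefixes, and neither $G$ nor $J$ decreases in a probe episode. By Lemma 1, every seed gives $R(K)\ge r$ on at least one sequence. Hence one sequence does so with probability at least $1/3$. ∎

## C Detailed Proofs for the Upper Bound

We use $\kappa K=H\iota/\alpha=\Gamma$, $\ \kappa\le H$, and $\gamma\le H$ throughout. Line 4 gives

$$[v_k]_+=\kappa Y_k+x_k,\qquad Y_kv_k=\kappa Y_k^2+\bar Yx_k. \tag{9}$$

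Every run starts from a policy whose probabilities are at least $1/(K|\mathcal A|)$. Thus $D(\pi,\pi^k)\le\Gamma$ at the start of a run, for every $\pi$.

**Proof of Lemma 2.** If $p^+\propto pe^{-\alpha Q}$, Hoeffding's lemma gives, for every distribution $z$,

$$\langle Q,p-z\rangle\le\alpha^{-1}\big(\mathrm{KL}(z\|p)-\mathrm{KL}(z\|p^+)\big)+\tfrac\alpha2\|Q\|_\infty^2 .$$

Apply this at each $(h,s)$ with $Q=\widehat Q_{f,h}^k+Y_k\widehat Q_{g,h}^k$. By (E1), $\|Q\|_\infty^2\le2H^2(1+Y_k^2)$. Then (E2) yields

$$\widehat V_f^k-V_{f^k}^\pi+Y_k(\widehat V_g^k-V_g^\pi)\le D(\pi,\pi^k)-D(\pi,\pi^{k+})+\kappa(1+Y_k^2).$$

Substitute $\widehat V_g^k=v_k+b-\varepsilon_k$ and use (9). ∎

**Proof of Lemma 3.** Number the episodes of the run $1,\dots,t$. Since $\widehat V_f^k-V_{f^k}^\pi\ge-2H$, summing (2) over $i\le k\le i'$ gives

$$\bar Y\sum_{k=i}^{i'}x_k\le\sum_{k=i}^{i'}Y_k(V_g^\pi-b+\varepsilon_k)+D(\pi,\pi^i)+3H(i'-i+1). \tag{10}$$

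Taking $i=1$ and $\pi=\bar\pi$ proves (3), for every prefix.

We turn to (4). If $x_k>0$, then $Y_k=\bar Y$. By (3), this occurs in at most $\nu=8HM/(\gamma\bar Y)$ episodes. Put $\zeta=\kappa\bar Y+3H/\bar Y$.

Suppose that $x_i=0$, and take $\pi=\pi^i$ in (10). The divergence vanishes. The margins are nonincreasing, so $V_g^{\pi^i}-b+\varepsilon_k\le v_i+e_i\le\kappa\bar Y+e_i$ for $k\ge i$. Hence

$$\sum_{k=i}^{i'}x_k\le(i'-i+1)(\zeta+e_i)\qquad\text{whenever }x_i=0. \tag{11}$$

We combine these bounds by a discrete form of Riesz's rising sun argument. Set $Z_{t+1}=0$ and

$$Z_i=[Z_{i+1}+x_i-2\zeta]_+=\Big[\max_{i\le i'\le t}\sum_{k=i}^{i'}(x_k-2\zeta)\Big]_+ .$$

By (3), $Z_1\le\Gamma/\bar Y$. By (11), if $Z_i>0$ and $x_i=0$, then $e_i>\zeta$. So at most $\nu+\sum e_k/\zeta$ indices have $Z_i>0$. Telescoping the recursion gives

$$\sum x_k=Z_1+\sum_{i=1}^t\min\{2\zeta,\ Z_{i+1}+x_i\}.$$

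A summand on the right vanishes unless $x_i>0$ or $Z_{i+1}>0$. Therefore

$$\sum x_k\le\frac{\Gamma}{\bar Y}+4\nu\zeta+2\sum e_k=\frac\Gamma{\bar Y}+\frac{32H\kappa M}{\gamma}+\frac{96H^2M}{\gamma\bar Y^2}+2\sum e_k .$$

Now use $1/\bar Y\le H/\gamma$, $\ \kappa M\le\Gamma$, and $\gamma\bar Y\ge8Hq$. ∎

**Proof of Theorem 2.** Truncate the last epoch and run at episode $t$, and fix a feasible policy $\pi$. By (E3), replacing the learner's values by their estimates costs at most $\mathcal E$. We bound the estimated regret and violation within one epoch. Summing over epochs and using $\sum e_k\le\mathcal E$ then proves the theorem. By (9),

$$\widehat V_g^k-b\le\kappa Y_k+x_k-\varepsilon_k. \tag{12}$$

(a) Run $0$ has margin zero. If run $j$ has margin at most $\gamma/2$, then (3) gives

$$\sum_{\text{run }j}Y_k\le\frac{8HM}{\gamma},\qquad X_j\le\frac{4HM}{\bar Y}\le\frac{\gamma M}2 .$$

The next margin is then at most $\gamma/2$, so these bounds hold for all runs.

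For the regret, sum (2) over the epoch. In run $j$, we have $\sum\varepsilon_kY_k\le(8H/\gamma)X_{j-1}\le\bar YX_{j-1}$, which is cancelled by the left side of (2) from run $j-1$. Each mixing step raises $D(\pi,\cdot)$ by at most $(H/\alpha)\log\frac{K}{K-1}\le\Gamma/(K-1)$. The divergence terms thus sum to at most $2\Gamma$, and the estimated regret is at most $3\Gamma$.

For the violation, sum (12). There are at most $2K/M$ runs, so $\kappa\sum Y_k\le16H\Gamma/\gamma$. The margins of a complete run $j$ sum to $X_{j-1}$. This cancels all the excess except possibly that of the last two runs, which (4) bounds.

(b) Lemma 3 applies to every run. Applying (3) to the episodes of run $j$ with positive margin gives $\sum\varepsilon_kY_k\le\Gamma+3Hm_j$. If run $j\ge1$ occurs, then $X_{j-1}\ge\gamma m_{j-1}/2$, and so

$$3Hm_j=3Hqm_{j-1}\le\bar YX_{j-1}.$$

Summing (2) over at most $n+1$ runs bounds the estimated regret by $3Hm_0+(2n+3)\Gamma$.

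For the violation, (3) gives $\kappa\sum Y_k\le8H\Gamma/\gamma$ in each run. It remains to bound $\sum(x_k-\varepsilon_k)$ over run $j$. Let $\tau$ be its length.

- If $\tau\le m_j$, then (3) bounds the sum by $(\Gamma+3H\tau)/\bar Y-\gamma\tau/2\le\Gamma$.
- If $\tau>m_j$ and $j<n$, the excess before the last episode is below $\gamma m_j/2=\sum\varepsilon_k$. The last episode adds at most $H$.
- If $\tau>m_j$ and $j=n$, apply (4) with $M=K$. Since $\gamma m_n/2\ge3\gamma K/(2q^2)$, the sum is at most $33H\Gamma/\gamma+2\sum e_k$.

Substituting these bounds into (12) completes the proof. ∎

**Proof of Corollary 3.** Combine Theorem 2 with Lemma 4. The first option has $q=2$ and $K/q^{n+2}\le1$. The second has $q\ge\gamma\bar Y/(16H)$, so $\gamma K/q^2\le256H^2\sqrt K/\gamma$. ∎

## D Good Event

We use the contracted estimates of Cassel and Rosenberg (2024), as adapted to costs by Yu, Bae, and Lee. The argument follows theirs, and we include it because our dual update differs.

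Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$, and define

$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad\widehat\psi_h^kV=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau V(s_{h+1}^\tau),\qquad \psi_hV=\sum_{s}\psi_h(s)V(s).$$

Let $\widehat\theta_{g,h}^k$ be the corresponding ridge estimate from the observed costs, and let $\widehat\theta_{f,h}^k=\theta_{f,h}^k$. A new epoch opens when some $\det\Lambda_h^k$ has doubled since the first episode $k_e$ of the current epoch. Hence there are at most $1+dH\log_2(K+1)$ epochs.

With $\sigma$ the sigmoid function, put $\omega_h=\|\phi\|_{(\Lambda_h^{k_e})^{-1}}$ and $\rho_h=\sigma((1-4\beta\omega_h)\log K)$. Starting from $\widehat V_{\ell,H+1}^k=0$, set

$$\widehat Q_{\ell,h}^k=\rho_h\cdot\Big(\phi^\top\big(\widehat\theta_{\ell,h}^k+\widehat\psi_h^k\widehat V_{\ell,h+1}^k\big)-\beta\omega_h\Big),\qquad\widehat V_{\ell,h}^k(s)=\big\langle\widehat Q_{\ell,h}^k(s,\cdot),\pi_h^k(\cdot|s)\big\rangle .$$

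Here $\beta=c_0dH\sqrt{\log(dHK\bar Y/\delta)}$ for a large absolute constant $c_0$.

**Proof of Lemma 4.**

*Concentration.* Let $\mathcal V$ consist of the functions $s\mapsto\langle\mathrm{softmax}(F_1(s,\cdot)),F_2(s,\cdot)\rangle$ that are bounded by $H$, where

$$F_i=\sigma\big((1-4\beta\|A\phi\|_2)\log K\big)\big(\phi^\top w_i-b_i\|A\phi\|_2\big),$$

$\|A\|_2\le1$, and $\|w_i\|_2,|b_i|\le K(1+\bar Y)(\sqrt d+2KH+\beta)$. These functions are Lipschitz in their $d^2+2d+2$ parameters, with a constant polynomial in $d,H,K,\bar Y,\beta$. Their log covering number at radius $1/(2K)$ is therefore $O(d^2\log(dHK\bar Y\beta))$. By Lemma 5, with probability at least $1-\delta/2$,

$$\|\widehat\theta_{g,h}^k-\theta_{g,h}\|_{\Lambda_h^k}+\|(\widehat\psi_h^k-\psi_h)V\|_{\Lambda_h^k}\le\beta\qquad\text{for all }k,\ h,\ V\in\mathcal V. \tag{13}$$

*Property (E1).* We show $|\widehat Q_{\ell,h}^k|\le H-h+1$ by induction on increasing $k$ and decreasing $h$. By the induction hypothesis, all earlier weight vectors have norm at most $\sqrt d+2KH$. Every run starts from $\pi_{\rm unif}$, so $\widehat V_{\ell,h+1}^k\in\mathcal V$. Then (13) and the Cauchy–Schwarz inequality give

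$$0\le\rho_h\big(\ell_h+\mathbb P_h\widehat V_{\ell,h+1}^k\big)-\widehat Q_{\ell,h}^k\le2\beta\rho_h\omega_h\le1. \tag{14}$$

For the last inequality, put $z=4\beta\omega_h$. It is immediate for $z\le2$, and it follows from $\rho_h\le2^{1-z}$ otherwise. Since $\ell_h\in[0,1]$, (14) completes the induction.

*Property (E2).* Let $\mu_h^\pi$ be the state measure of $\pi$ under the sub-stochastic kernels $\rho_h\mathbb P_h$. Write

$$\widehat V_{\ell,h}^k=\langle\widehat Q_{\ell,h}^k,\pi_h^k-\pi_h\rangle+\langle\widehat Q_{\ell,h}^k,\pi_h\rangle,$$

bound the last term by the first inequality of (14), and unroll over $h$. The loss terms sum to at most $V_\ell^\pi$, because $\ell\ge0$ and $\mu_h^\pi$ is dominated by the true state distribution. This proves (E2) for all policies at once.

*Property (E3).* Considering the cases $4\beta\omega_h\le1/2$ and $4\beta\omega_h>1/2$ gives $1-\rho_h\le K^{-1/2}+64\beta^2\omega_h^2$. By (14),

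$$V_\ell^{\pi^k}-\widehat V_\ell^k=\mathbb E_{\pi^k}\sum_h\big(\ell_h+\mathbb P_h\widehat V_{\ell,h+1}^k-\widehat Q_{\ell,h}^k\big)\le\mathbb E_{\pi^k}\sum_h\Big(2\beta\omega_h+64H\beta^2\omega_h^2+\frac H{\sqrt K}\Big).$$

By Lemma 6 and the epoch rule, $\sum_{k,h}\omega_h(s_h^k,a_h^k)^2\le4dH\log(K+1)$. By Lemma 7, with probability at least $1-\delta/2$, we have $\sum_k\mathbb E_{\pi^k}\sum_h\omega_h^2=\widetilde O(dH)$. The Cauchy–Schwarz inequality then gives $\sum_k\mathbb E_{\pi^k}\sum_h\omega_h=\widetilde O(H\sqrt{dK})$. Summing the display over $k$ proves (E3). ∎

## E Auxiliary Lemmas

**Lemma 5** (Cassel and Rosenberg, 2024, Lemmas 21 and 22). Let $\mathcal V$ be a fixed class of functions bounded by $H$, with sup-norm covering number $\mathcal N$ at radius $1/(2K)$. Each of the following holds with probability at least $1-\delta$, for all $k\le K$, $h\le H$, and $V\in\mathcal V$:

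$$\|\widehat\theta_{g,h}^k-\theta_{g,h}\|_{\Lambda_h^k}\le2\sqrt{2d\log(2KH/\delta)},$$
$$\|(\widehat\psi_h^k-\psi_h)V\|_{\Lambda_h^k}\le4H\sqrt{d\log(K+1)+2\log(H^2\mathcal N/\delta)} .$$

**Lemma 6** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12). We have $\sum_{k\le K}\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2\le2d\log(K+1)$. If $A\succeq B\succ0$, then $\|z\|_{B^{-1}}^2\le\frac{\det A}{\det B}\|z\|_{A^{-1}}^2$ for all $z$.

**Lemma 7** (Rosenberg et al., 2020, Lemma D.4). If $W_1,\dots,W_K\in[0,H]$ are adapted to a filtration $(\mathcal F_k)$, then with probability at least $1-\delta$,

$$\sum_k\mathbb E[W_k\mid\mathcal F_{k-1}]\le2\sum_kW_k+4H\log(2K/\delta).$$
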